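# The Tractable Extensions of Order of Magnitude Comparisons of Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Davis (1999) showed that a conjunction of statements "$w$ is much closer to $x$ than $y$ is to $z$" can be tested for consistency in polynomial time. We determine how far this theorem extends. Add to Davis's relation any finite set of relations that are Boolean combinations of such statements. We prove that the consistency problem is solvable in polynomial time if all the relations lie in one of three explicit classes, and is NP-complete otherwise. Unless P = NP, these classes are exactly the maximal tractable languages of this type that contain Davis's relation. Membership in each is decidable, and one top-down procedure solves all three. For constraints on $n$ variables with no negated comparisons, the procedure remains correct in Euclidean space when "much closer" refers to a finite ratio of at least $n-1$.

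## 1. Introduction

Comparisons of distance become much easier to reason about when only differences of scale are recorded. The main theorem of Davis (1999) makes this precise: a conjunction of constraints $\mathrm{od}(w,x)\ll\mathrm{od}(y,z)$, where od is the order of magnitude of a distance, can be solved in polynomial time. The same paper adds non-strict comparisons, and gives a superexponential decision procedure for the first-order theory. It does not say what happens between these extremes. Which disjunctions and negations can be admitted before the problem becomes hard?

The closest later work concerns evolutionary trees. It descends from the algorithm of Aho, Sagiv, Szymanski, and Ullman (1981), which has been extended to nodes with many children (Ng and Wormald, 1996) and to relative dates of nodes (Bryant, Semple, and Steel, 2004). Jansson, Lingas, Rajaby, and Sung (2018) classify the problems in which three-leaf subtrees are required or forbidden. Bodirsky and Mueller (2011) classify disjunctions of rooted triples. The strongest result we know is the dichotomy of Bodirsky, Jonsson, and Pham (2017) for all Boolean combinations of rooted triples. Its trees are binary and unranked, so it can express neither a comparison between the sizes of two disjoint clusters nor the statement that three points are equally far apart. Both are expressible here. In that setting the tractable problems fall into one class; here there are three.

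Our results are as follows.

1. Three kinds of disjunctive constraints, which we call Horn, local Horn, and parity clauses, can each be solved in polynomial time. Each kind expresses the constraints of Davis's main theorem, and the first also expresses his non-strict comparisons. (Theorem 1, Section 4.1.)

2. Each kind gives rise to a class of relations. A finite language of Boolean combinations of comparisons that contains "much closer" is tractable if it lies in one of these classes, and is NP-complete otherwise. This is the main result. (Theorem 2, Section 4.2.)

3. Membership in the classes is decidable, and none of them contains another. (Section 5.)

4. For constraints on $n$ variables with no negated comparisons, consistency is unchanged if the infinite difference of scale is replaced by a finite ratio $B\ge n-1$ in Euclidean space. The bound is sharp. (Theorem 3, Section 6.)

Section 2 gives examples and Section 3 fixes the setting. The proofs of the theorems are in the appendix.

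## 2. Examples

**Example 1:** A depot is much closer to its garage than to at least one of its two customers. The distance between the customers is not much greater than the distance from the depot to the garage.

**Infer** that the depot is much closer to the garage than to either customer.

**Example 2:** Call four stars a double pair if they form two tight pairs that are far from each other. A catalogue reports that $u,v,w,x$ are a double pair, and so are $u,v,w,y$. It does not say which stars are paired.

**Infer** that the distance from $x$ to $y$ is much less than the diameter of $\{u,v,w\}$.

Both examples involve disjunctions, so Davis's polynomial-time algorithms do not apply. We shall see that any system of constraints like those of Example 1 can be solved in polynomial time. So can any system that mixes double pairs with "much closer" constraints. If the two vocabularies are combined, the problem is NP-complete. (On unranked binary trees, the double pair is Example 5 of Bodirsky et al., 2017.)

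## 3. Order-of-magnitude spaces and cluster trees

In an *om-space*, any two points have an order of magnitude of distance, taken from a totally ordered set with least element 0. The function od is symmetric, vanishes only on equal points, and satisfies the ultrametric inequality. There are infinitely many orders of magnitude. For each non-zero order, each point belongs to an infinite set whose points are pairwise at that order of distance.

The comparisons among finitely many points are recorded by a *cluster tree*, and every cluster tree is realized in every om-space (Davis, 1999, Lemma 2). Consistency therefore does not depend on the space. We represent cluster trees numerically.

**Definition 1:** An *ultrametric* on a finite set $X$ is a symmetric function $d:X^2\to\mathbb Q_{\ge0}$ with $d(x,x)=0$ and $d(x,z)\le\max(d(x,y),d(y,z))$. Distinct variables may be at distance 0. An *edge* is an unordered pair $xy$, possibly a loop $xx$. Two ultrametrics on $X$ are *similar* if they satisfy the same comparisons $d(e)<d(f)$ between edges. To *rescale* an ultrametric is to replace it by a similar one.

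We repeatedly use the following consequence of the ultrametric inequality:

$$\text{if } d(x,x')<d(x,y), \text{ then } d(x',y)=d(x,y). \tag{U}$$

For a set $E$ of edges, $d(E)$ is the largest value of $d$ on $E$, with $d(\emptyset)=0$. If a set $S$ has positive diameter, its *parts* are the classes of the equivalence relation $d(x,y)<\mathrm{diam}(S)$. A set of diameter 0 has a single part.

**Definition 2:** A *relation* on $X$ is a set of ultrametrics on $X$ that is closed under similarity. A *language* $\Gamma$ is a set of relations. A *system* over $\Gamma$ is a finite set of constraints $R(x_1,\dots,x_k)$ with $R\in\Gamma$, where variables may be repeated. $\mathrm{CSP}(\Gamma)$ is the problem of deciding whether some ultrametric satisfies a given system.

The relation much_closer$(w,x,y,z)$ is given by $d(wx)<d(yz)$. Relations in our sense are exactly the Boolean combinations of much_closer statements. If the orders of magnitude of an om-space are dense and unbounded above, the truth of any first-order formula depends only on the cluster tree of its free variables (Davis, 1999, Lemma 28). In such spaces, Definition 2 covers all first-order definable constraints.

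**Definition 3:** A *fan* consists of three points with $d(xy)=d(yz)=d(xz)>0$. A *tie* consists of four points with $0<d(wx)=d(yz)<d(wy)$. Let

- $\mathcal K_1$ be the class of all ultrametrics;
- $\mathcal K_2$ be the class of those with no tie;
- $\mathcal K_3$ be the class of those with no tie and no fan.

Thus in $\mathcal K_2$ no two clusters have the same positive diameter, and in $\mathcal K_3$ each cluster of positive diameter also has just two parts.

## 4. Constraints

**Definition 4:** Let $Z,L,W$ be sets of edges, possibly empty. Let $e$ be an edge, and let $S$ be a non-empty list of variables of even length.

- The *separation clause* $(Z)$ states that $d(Z)>0$.
- The *Horn clause* $(Z,L,W,e)$ states that
$$d(Z)>0\quad\text{or}\quad d(e)<d(L)\quad\text{or}\quad d(e)\le d(W).$$
It is *local* if all of $W$ lies in the connected component of $e$ in the graph $\{e\}\cup L\cup W$.
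- The *parity clause* $(Z,L,S)$ states that $d(Z)>0$, or $\mathrm{diam}(S)<d(L)$, or every part of $S$ contains an even number of entries of $S$.

The clauses of *kinds* 1, 2, and 3 are respectively the Horn, local Horn, and parity clauses. Separation clauses belong to all three kinds.

Identifying variables preserves the kind of a clause. Every kind can express $d(e)<d(L)$, and hence much_closer. Indeed, this statement is the conjunction of $d(L)>0$ with "$d(e)<d(L)$ or $d(e)=0$". The latter is a local Horn clause with $W=\emptyset$, and it is also a parity clause whose list consists of the ends of $e$.

### 4.1 The algorithm

The algorithm assigns distances from the largest to the smallest, by refining a partition $P$ of the variables. It tries to keep all the variables distinct. When it cannot refine $P$, it has found variables that coincide in every solution, so it merges them and starts again.

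An edge is *inside* $P$ if its ends lie in one block. A refinement $Q$ of $P$ *cuts* the edges that are inside $P$ but not inside $Q$. A clause is *live* if its set $Z$ contains only loops. A live Horn clause is *active* if all of $\{e\}\cup L\cup W$ is inside $P$. A live parity clause is *active* if $L$ is inside $P$ and $S$ lies in one block.

**Definition 5:** A proper refinement $Q$ of $P$ is *legal* under the following conditions.

- Kind 1: For each active clause, if $Q$ cuts $e$, then it cuts an edge of $W$.
- Kind 2: The same condition holds, and $Q$ splits only one block.
- Kind 3: $Q$ splits only one block, into two pieces. For each active clause, each piece contains an even number of entries of $S$.

```
procedure solve_clauses(Φ : clauses of kind i on variables X)
  if some separation clause is live then return false;
  P := {X};  m := |X|;  d := 0 on all edges;
  while some block of P has more than one variable do
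      if P has no legal refinement then
          Φ' := Φ with each block of P merged into one variable;
          return solve_clauses(Φ');  /* merged variables get distance 0 */
      endif
      Q := a legal refinement of P;
      d(e) := m for each edge e cut by Q;
      P := Q;  m := m - 1;
  endwhile
  return d
```

**Theorem 1:** Let $\Phi$ be a finite set of clauses of a single kind $i$. In time polynomial in the size of $\Phi$, solve_clauses returns **false** if no ultrametric satisfies $\Phi$, and otherwise returns a solution that lies in $\mathcal K_i$.

The top-down scheme is that of Aho et al. (1981) and Davis (1999). Parity clauses adapt the affine Horn formulas of Bodirsky et al. (2017) by adding the disjunct that involves $L$. The use of linear equations and of merging also follows their algorithm. Horn clauses are closed under pointwise maximum, so for clauses of bounded size, tractability of kind 1 can alternatively be derived from Jeavons and Cooper (1995); compare Moore and Prosser (2008). Our principal contribution is the proof that these three kinds account for every tractable case.

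### 4.2 The classification

Since the algorithm returns a member of $\mathcal K_i$, it also handles constraints that exclude any configurations whatever outside $\mathcal K_i$.

**Definition 6:** A relation $R$ belongs to the class $\mathcal C_i$ if there is a finite set $\Phi$ of clauses of kind $i$ on its variables such that

- every member of $R$ satisfies $\Phi$; and
- every member of $\mathcal K_i$ that satisfies $\Phi$ belongs to $R$.

**Theorem 2:** Let $\Gamma$ be a finite language that contains much_closer. If $\Gamma$ is contained in one of $\mathcal C_1,\mathcal C_2,\mathcal C_3$, then $\mathrm{CSP}(\Gamma)$ is solvable in polynomial time. Otherwise it is NP-complete.

The proof first asks whether $\Gamma$ can force a tie or a fan; the answer selects the index $i$. We then attempt two reductions from NP-complete problems. If the first fails, the large distances of one solution can be continued by a split taken from another solution. If the second also fails, the splits available at each stage are closed under common refinement or under symmetric difference. These closure properties yield the clauses.

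## 5. Consequences

Membership in $\mathcal C_i$ is decidable. On a fixed set of variables there are finitely many similarity classes, and finitely many clauses up to equivalence, since no variable need occur more than twice in $S$. It suffices to test Definition 6 with $\Phi$ equal to the set of all clauses of kind $i$ that hold throughout $R$.

| | Relation | $\mathcal C_1$ | $\mathcal C_2$ | $\mathcal C_3$ |
|---|---|---|---|---|
| 1 | $d(uv)<d(wx)$ or $d(uv)<d(yz)$ | yes | yes | yes |
| 2 | $d(wx)\le d(yz)$ | yes | no | no |
| 3 | $x,y,z$ form a fan | yes | yes | no |
| 4 | not $0<d(wx)=d(yz)<d(wy)$ | no | yes | yes |
| 5 | four distinct points form two parts of size two | no | no | yes |
| 6 | $d(wx)\ne d(yz)$ | no | no | no |
| 7 | $d(wx)<d(uv)$ or $d(yz)<d(uv)$ | no | no | no |

Table 1: Some relations and their classes

The positive entries of Table 1 follow from Definition 4; for row 4, take $\Phi$ empty. The negative entries follow from three observations.

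- By Theorem 1, a consistent system over $\mathcal C_i$ has a solution in $\mathcal K_i$. But row 2, together with much_closer, can force a tie, and row 3 forces a fan.
- For $i=1,2$, a relation in $\mathcal C_i$ contains the pointwise maximum of two of its members whenever that maximum is in $\mathcal K_i$. A tie is the maximum of two members of row 4. Four equidistant points are the maximum of two members of row 5.
- Identifying variables turns rows 6 and 7 into the relation $\min(d(xy),d(xz))<d(yz)$. Consider its two configurations on distinct points, scaled to the same diameter. Their maximum is a fan, which excludes $\mathcal C_1$ and $\mathcal C_2$. A live parity clause that holds in both must list each variable an even number of times, and so is always true. This excludes $\mathcal C_3$.

In particular, adding "the same order of magnitude" to Davis's relation leaves it tractable, while adding "different orders of magnitude" makes it NP-complete.

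Call an infinite language tractable if all its finite subsets are.

**Corollary:** Unless P = NP, the maximal tractable languages containing much_closer are exactly $\mathcal C_1$, $\mathcal C_2$, and $\mathcal C_3$.

**Proof:** If a language is contained in none of the classes, then at most three of its relations witness this. Together with much_closer, they give an NP-complete problem by Theorem 2. Rows 2–5 show that no class contains another. □

## 6. Finite order of magnitude comparison

Now read much_closer$(w,x,y,z)$ as $\mathrm{dist}(w,x)<\mathrm{dist}(y,z)/B$ in Euclidean space. Davis (1999, Theorem 3) proved that his algorithm is correct under this reading when $B$ exceeds the number of variables. His argument extends to disjunctions.

**Theorem 3:** Let $\Psi$ be a formula on $n\ge2$ variables, built with "and" and "or" from much_closer statements, equalities, and disequalities. Let $B\ge n-1$ and $k\ge1$. Then $\Psi$ has a solution in $\mathbb R^k$ with ratio $B$ if and only if some ultrametric satisfies $\Psi$. For $1<B<n-1$, this equivalence fails for some $\Psi$.

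Thus solve_clauses decides the finite-ratio problem, for $B\ge n-1$, for constraints written in this form whose relations lie in a common class $\mathcal C_i$. Rows 1 and 5 of Table 1 can be written in this form.

## 7. Conclusions

Among Boolean combinations of order of magnitude comparisons, and assuming P ≠ NP, Davis's tractability theorem has exactly three maximal extensions. They differ in whether the language can force two disjoint clusters to have the same size, and whether it can force a cluster to have more than two parts.

Two questions remain. We have not classified languages that omit much_closer. Nor have we classified languages that also use an ordering of the points along a line, as in Section 6.3 of Davis (1999).

## Appendix A. Proofs

### Proof of Theorem 1

**Lemma 1:** In polynomial time, one can find a legal refinement of $P$ or determine that there is none.

**Proof:** For kinds 1 and 2, start with the partition $Q_0$ into singletons. While some active clause has $W$ inside $Q_0$ but not $e$, merge the blocks containing the ends of $e$. By induction, $Q_0$ refines $P$ and every legal refinement of $P$. So there is no legal refinement if the final $Q_0$ equals $P$.

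Otherwise $Q_0$ is legal for kind 1. For kind 2, choose one block that $Q_0$ splits, and split only that block, in the same way. This is legal because an active local clause has $e$ and $W$ in a single block of $P$.

For kind 3, the conditions on a split of a given block are homogeneous linear equations over GF(2) in the indicator vector of one piece. Gaussian elimination finds a non-constant solution if there is one. □

**Lemma 2:** If a solution $s$ of $\Phi$ is non-zero on some edge inside $P$, then $P$ has a legal refinement.

**Proof:** Let $\ell>0$ be the largest value of $s$ inside $P$, and let $A$ be a block of diameter $\ell$.

For kind 1, split every block of diameter $\ell$ into its parts. If this cuts the edge $e$ of an active clause, then $s(e)=\ell\ge s(L)$. Hence $s(W)=\ell$, and an edge of $W$ is cut. For kind 2, split only $A$. The same argument applies, since $e$ and $W$ lie in one block.

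For kind 3, split $A$ into one of its parts and the rest. If this divides the list $S$ of an active clause, then $\mathrm{diam}(S)=\ell\ge s(L)$. So every part of $S$ is even, and these parts are the non-empty intersections of $S$ with the parts of $A$. An undivided list satisfies the condition because its length is even. □

**Proof of Theorem 1:** With $n$ variables there are at most $n$ calls, each with at most $n$ iterations. So Lemma 1 gives the time bound. By Lemma 2, merged variables coincide in every solution. A live separation clause is unsatisfiable, so the answer **false** is correct.

Suppose a call completes its loop. Then $d$ is an ultrametric that is positive on all non-loops, and so it satisfies every clause that is not live. Definition 5 ensures that $d\in\mathcal K_i$.

For a live Horn clause, consider the first iteration that cuts an edge of $\{e\}\cup L\cup W$. The clause is active at that iteration. If $e$ is cut, then so is an edge of $W$, and $d(e)\le d(W)$. Otherwise $d(e)<d(L\cup W)$.

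For a live parity clause, consider the first iteration that cuts an edge of $L$ or divides $S$. If it divides $S$, the two parts of $S$ are even. Otherwise $\mathrm{diam}(S)<d(L)$.

In either case, if there is no such iteration, then all the edges concerned are loops and the clause holds. Finally, restoring merged variables creates no ties or fans. □

### Proof of Theorem 2

If $\Gamma\subseteq\mathcal C_i$, replace each constraint by its clauses and apply Theorem 1. This is correct by Definition 6. The problem is always in NP, since a solution on $n$ variables can be rescaled to have values in $\{0,\dots,n\}$.

**For the rest of this proof, assume that $\Gamma$ contains much_closer and that $\mathrm{CSP}(\Gamma)$ is not NP-hard.** We show that $\Gamma\subseteq\mathcal C_i$ for some $i$.

The rigid ultrametrics and blends used below are finite versions of cores (Bodirsky, 2007) and polymorphisms (Bodirsky and Nešetřil, 2006). Lemma 7 is modelled on the shuffle closure of temporal constraints (Bodirsky and Kára, 2010). Lemma 8 has counterparts for equality constraints (Bodirsky and Kára, 2008) and binary trees (Bodirsky et al., 2017). We do not assume any results from these papers.

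#### Definable relations

For a finite set $\Lambda$ of positive rationals, let $T(\Lambda,m)=\{1,\dots,m\}^\Lambda$. The distance between two distinct elements is the largest index at which they differ.

**Lemma 3:** Let $d$ be an ultrametric on at most $m$ points, with non-zero values in $\Lambda$. Every distance-preserving map from a subset of the points into $T(\Lambda,m)$ extends to all the points.

**Proof:** Place the points one at a time, the first arbitrarily if none is yet placed. To place $x$, let $y$ be a nearest placed point and let $\lambda=d(xy)$. If $\lambda=0$, use the image of $y$. Otherwise change entry $\lambda$ of that image to a value that no placed point has there. The distance to the image of any placed point $z$ is then $\max(\lambda,d(yz))=d(xz)$. □

Call a relation on $X$ *definable* if it consists of the restrictions to $X$ of the solutions of some system over $\Gamma$ and equality.

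By Lemma 3, two ultrametrics that agree on their common points have a common extension. So a constraint with a definable relation may be replaced by its defining system, on fresh auxiliary variables. It follows that definable relations are closed under conjunction, substitution of variables, and restriction. Equalities can be eliminated by substitution. Hence no finite set of definable relations has an NP-hard consistency problem.

Call an ultrametric *rigid* if its similarity class is definable, and let $\mathcal K$ be the class of rigid ultrametrics.

**Lemma 4:**

a. Every non-empty definable relation has a rigid member.

b. $\mathcal K$ is one of $\mathcal K_1,\mathcal K_2,\mathcal K_3$.

c. If $\mathcal K=\mathcal K_1$, the relation $d(wx)=d(yz)>0$ is definable. If $\mathcal K=\mathcal K_2$, the relation $d(wx)=d(yz)=\mathrm{diam}\{w,x,y,z\}>0$ is definable.

**Proof:** (a) Choose a member whose set of true strict comparisons is maximal under inclusion. Conjoining those comparisons with the relation defines the similarity class of that member.

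(b, c) All ties are similar, and so are all fans. Suppose ties are rigid. The first relation in (c) is then defined by requiring that both $wx$ and $yz$ form ties with an auxiliary edge $uv$. So fans are rigid too. Whenever fans are rigid, the second relation in (c) is defined by requiring that every triple from $w,x,u,v$ and every triple from $y,z,u,v$ be a fan.

Restrictions of rigid ultrametrics are rigid. To prove (b), it therefore suffices to show that $d$ is determined up to similarity by its strict comparisons, zero edges, fans, and ties. Let $d'$ satisfy all of these, and suppose $d(e)=d(f)=\lambda>0$. We need $d'(e)=d'(f)$.

If the ends of $e$ and $f$ have diameter greater than $\lambda$, they form a tie, and we are done. Otherwise the edges of length $\lambda$ among these ends form a connected graph. For adjacent edges $xy$ and $xz$ of this graph, either $x,y,z$ is a fan, or $d(yz)<d(xy)$ and (U) applies to $d'$. In both cases $d'(xy)=d'(xz)$. □

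#### Blends

For ultrametrics $a,b$ on $X$, let $\langle a,b\rangle$ be the smallest definable relation containing both. It exists because there are only finitely many relations on $X$. A *blend* of $a,b$ is a rigid member of $\langle a,b\rangle$. The *type* of an edge $e$ is the pair $(a(e),b(e))$. For a map $\varphi:Y\to X$, write $d^\varphi(x,y)=d(\varphi x,\varphi y)$.

**Lemma 5:** If $c$ is a blend of $a,b$, then $c^\varphi$ is a blend of $a^\varphi,b^\varphi$. Up to similarity, every blend of $a^\varphi,b^\varphi$ arises in this way.

**Proof:** The relation $\{d:d^\varphi\in\langle a^\varphi,b^\varphi\rangle\}$ is definable and contains $a$ and $b$, so it contains $c$. Also, $c^\varphi$ is rigid by Lemma 4(b).

Conversely, let $c_0$ be a blend of $a^\varphi,b^\varphi$. The relation $\{d^\varphi:d\in\langle a,b\rangle\}$ is definable and contains $a^\varphi$ and $b^\varphi$, so it contains $c_0$. Since $c_0$ is rigid, the members $d$ of $\langle a,b\rangle$ with $d^\varphi$ similar to $c_0$ form a non-empty definable relation. Apply Lemma 4(a). □

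Let $T=T(\Lambda,m)$. The *grid* $T\times T$ carries two ultrametrics, one from each coordinate. A *grid blend* is a blend of these two. By Lemmas 3 and 5, any blend extends, up to similarity and with the same types, to a grid blend, provided that $\Lambda$ and $m$ are large enough. Transposing a grid blend gives another grid blend.

Lemmas 4 and 5 give the following rules for every grid blend $c$.

- **G1.** If the type of $e$ is strictly smaller than that of $f$ in both coordinates, then $c(e)<c(f)$.
- **G2.** Let $r,s$ belong to a definable relation $R$ on $X$. Let $\alpha,\beta:X\to T$ preserve the distances $r,s$ respectively. Then $h(x,y)=c((\alpha x,\beta x),(\alpha y,\beta y))$ defines a member of $R\cap\mathcal K$.
- **G3.** Let $e,f$ have the same type $(\lambda,\lambda')$, with $\lambda,\lambda'>0$. If $\mathcal K=\mathcal K_1$, then $c(e)=c(f)$. If $\mathcal K=\mathcal K_2$, the same holds provided that the ends of $e$ and $f$ together have diameters $\lambda$ and $\lambda'$ in the two coordinates.

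A *nudge* moves a grid point by less than 2 in each coordinate. Let $\rho$ be the value of $c$ on some edge of type $(2,2)$. By G1, a nudge moves a point by a $c$-distance less than $\rho$. So by (U), nudging an end of an edge leaves its value unchanged if that value, before or after the nudge, is at least $\rho$.

#### Two reductions

We use two NP-complete problems. *Betweenness* asks for a linear order in which, for each given triple $(j,k,l)$ of distinct elements, $k$ lies between $j$ and $l$ (Opatrny, 1979). *Hypergraph 2-colouring* asks for a colouring with two colours in which no given three-element set is monochromatic (Lovász, 1973). The second reduction below is a version of the hardness of forbidden triples (Bryant, 1997).

**Lemma 6:**

a. Some blend $c$ on six points has edges $e_1,e_2,e_3$ of types $(3,1),(2,2),(1,3)$ with $c(e_2)\le\min(c(e_1),c(e_3))$.

b. Some blend $c$ on three points has edges $xy,xz,yz$ of types $(1,2),(2,1),(2,2)$ with $c(yz)\le\min(c(xy),c(xz))$.

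**Proof:** (a) Every blend with edges of these types has $c(e_2)<\max(c(e_1),c(e_3))$. To see this, extend it to a grid. There the ends of $e_2$ are joined by a path of two edges, of types $(2,0)$ and $(0,2)$, and G1 applies to each. So if (a) fails, $c(e_2)$ always lies strictly between $c(e_1)$ and $c(e_3)$.

Take an instance of Betweenness on $\{1,\dots,n\}$, and introduce variables $x_j,y_j$ for each $j$. For distinct rationals $\tau_1,\dots,\tau_n\in(0,1)$, let $d_\tau(x_jy_j)=\tau_j$, and let variables with different indices $j,k$ be at distance $\max(j,k)$. This is an ultrametric.

On the six variables of a triple $(j,k,l)$, the similarity class of $d_\tau$ depends only on the order of $\tau_j,\tau_k,\tau_l$. Let $a,b$ represent the two orders with $\tau_k$ in the middle, rescaled to give the types in (a). Impose the constraint $\langle a,b\rangle$ on these six variables. Only finitely many relations are used over all instances.

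A solution of the Betweenness instance gives a solution $d_\tau$ of this system. Conversely, if the system is consistent, it has a rigid solution $d$, whose restrictions to the constraints are blends. The numbers $d(x_jy_j)$ then satisfy every betweenness condition strictly, and equal numbers may be ordered arbitrarily. So $\mathrm{CSP}(\Gamma)$ is NP-hard, contrary to assumption.

(b) Let $a,b$ be the ultrametrics on $x,y,z$ that give the stated types, and write $J(x;y,z)$ for $\langle a,b\rangle$. If (b) fails, every rigid member of $J$ satisfies $\min(d(xy),d(xz))<d(yz)$.

Given a hypergraph, take two variables $o_0,o_1$, and impose $J(v;o_0,o_1)$ for each vertex $v$. For each hyperedge $\{u,v,w\}$ and each $j\in\{0,1\}$, take fresh variables $q,q'$ and impose

$$J(q;u,v),\qquad J(q';q,w),\qquad d(q'o_j)<d(o_0o_1).$$

In a rigid solution, give a point colour $j$ if its distance from $o_j$ is less than $d(o_0o_1)$. No point has both colours, and every vertex has one. Coloured points are within $d(o_0o_1)$ of each other. Hence $q$ has the colour of $u$ or $v$, and $q'$ has the colour of $q$ or $w$. So each colour occurs on each hyperedge.

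Conversely, suppose a proper colouring is given. Start with $o_0,o_1$ at distance 1. Add the other points one at a time, each beside an earlier point, at a positive distance smaller than all those used so far. Put each vertex beside the $o_j$ of its colour. Put $q$ beside $u$ or $v$, choosing one of colour $j$ if possible. Put $q'$ beside one of $q,w$ that has colour $j$. Every triple constrained by $J$ is then similar to $a$ or $b$, and all the constraints hold. Again $\mathrm{CSP}(\Gamma)$ is NP-hard, a contradiction. □

#### Continuing a partial solution

Fix a non-empty definable relation $R$ on $X$. Let $p$ be an ultrametric on $X$, and let $P$ be its partition into classes of points at distance 0. We say that $p$ is a *top* of $d$ if

- under $d$, every edge inside $P$ is shorter than every edge between blocks; and
- on a set of representatives of the blocks, $d$ is similar to $p$.

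By (U), this means that $p$ is similar to the result of replacing by 0 all values of $d$ up to some threshold. Call $p$ *feasible* if it is a top of a member of $R\cap\mathcal K$. In that case $p$ is rigid, so the relation "$p$ is a top of $d$" is definable.

Suppose $p$ is a top of $d$, and the largest value $\mu$ of $d$ inside $P$ is positive. The *next partition* of $d$ is then the partition of $X$ by the relation $d(x,y)<\mu$. Let $N(p)$ consist of $P$ and the next partitions of all members of $R\cap\mathcal K$ with top $p$.

In the following lemma, $s$ need not be rigid and need not have top $p$.

**Lemma 7:** Let $p$ be feasible and let $s\in R$. Suppose that the largest value $\ell$ of $s$ inside $P$ is positive, and let $A$ be a block of $s$-diameter $\ell$. Then $N(p)$ contains the partition obtained from $P$ as follows.

1. If $\mathcal K=\mathcal K_1$, split every block of $s$-diameter $\ell$ into its $s$-parts.
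2. If $\mathcal K=\mathcal K_2$, split only $A$ into its $s$-parts.
3. If $\mathcal K=\mathcal K_3$, split only $A$, into any chosen $s$-part $C$ and $A\setminus C$.

**Proof:** Choose $r\in R\cap\mathcal K$ with top $p$. Rescale $r$ so that its values inside $P$ are below 1 and its other values are above 4. Rescale $s$ so that its non-zero values, including $\ell$, lie strictly between 3 and 4. Let $Y$ be a set of representatives of the blocks, and let $r'$ be a rescaling of $r|_Y$ with all values below 1.

Extend the blend of Lemma 6(a) to a grid blend $c$. Take $m\ge2|X|$, and let $\Lambda$ include $1$, $3/2$, $4$, and the non-zero values of $r,r',s$. Put $\rho=c(e_2)$.

i. *Every edge of type $(\lambda,\lambda')$ with $\lambda<2$ and $\lambda'>3$ has value greater than $\rho$. Among these edges, a strictly larger $\lambda'$ gives a strictly larger value. The same holds with the coordinates exchanged.*

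Such an edge can be nudged so that $\lambda=3/2$. Its value then exceeds $c(e_3)\ge\rho$ by G1, so nudges do not change the value. To compare two such edges, nudge the one with smaller $\lambda'$ to $\lambda=0$ and the other to $\lambda=3/2$, and apply G1. For the exchanged statement, use $e_1$ in place of $e_3$.

ii. Choose edges $f_1,f_2$ of types $(4,1),(1,4)$. Step (i) is symmetric, so after transposing $c$ if necessary we may assume $c(f_1)\ge c(f_2)$. Put $\sigma=c(f_2)$.

*Edges with $\lambda<1$ and $\lambda'<4$ have value below $\sigma$. Edges with $\lambda>4$ and $\lambda'<4$ have value above $\sigma$, and this value is unchanged when the second coordinate of an end moves by less than 4.*

The first claim is G1. By (i), an edge of type $(\lambda,0)$ with $\lambda>4$ has value above $c(f_1)\ge\sigma$. The rest follows from the first claim and (U).

iii. *For all $\alpha,\beta$ preserving $r,s$, the ultrametric $h\in R\cap\mathcal K$ given by G2 has top $p$.*

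By (ii), $h$ is below $\sigma$ inside $P$ and above $\sigma$ between blocks. Choose $\gamma:Y\to T$ preserving $r'$ and agreeing with $\beta$ at one point. Each $\gamma y$ is at distance less than 4 from $\beta y$. So by (ii), replacing $\beta$ by $\gamma$ does not change $h|_Y$. Now apply G2 to the similarity class of $r|_Y$, which is definable and contains $r'$. It shows that $h|_Y$ is similar to $r|_Y$.

iv. Call an edge inside $P$ *long* if its $s$-value is $\ell$. *Under $h$, the long edges are strictly longer than all other edges inside $P$.*

An edge inside $P$ with $s$-value 0 has $h$-value below $\rho$ by G1. All other edges inside $P$ are covered by (i).

v. Suppose $\mathcal K=\mathcal K_1$. Every long edge can be nudged to type $(1,\ell)$, so by G3 all long edges have the same $h$-value. Together with (iv), this proves case 1.

vi. In the other two cases we choose $\alpha$ and $\beta$ so that $A$ splits first. Among all grid edges of type $(0,\ell)$, choose one of largest value $\mu$, with ends $(u,v_1)$ and $(u,v_2)$. By nudging, every long edge has $h$-value at most $\mu$.

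Extend $v_1,v_2$ to points $v_1,\dots,v_m$ of $T$ that are pairwise at distance $\ell$. Choose $\alpha$ to send some point of $A$ to $u$. Nudging shows that every long edge $xy$ in $A$ satisfies

$$h(x,y)=c((u,\beta x),(u,\beta y)).$$

Pick one representative from each $s$-part of $A$. By Lemma 3, we may choose $\beta$ to send these representatives to any distinct points $v_j$.

Suppose $\mathcal K=\mathcal K_2$, and take $u'$ at distance 1 from $u$. By G3, the edges from $(u,v_j)$ to $(u',v_k)$ with $j\ne k$ all have the same value. Nudging $u'$ to $u$ shows that the points $(u,v_j)$ are pairwise at $c$-distance $\mu$. Send the representatives to any distinct $v_j$.

Suppose $\mathcal K=\mathcal K_3$. The points $(u,v_j)$ have $c$-diameter $\mu$, and they form exactly two parts because $c$ has no fan. One part has at least $|X|$ points. Use the other part for the representative of $C$, and the large part for all the remaining representatives.

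In both cases, (iv) shows that $A$ has $h$-diameter $\mu$ and has the required $h$-parts. Every other block has $h$-diameter at most $\mu$, and equality would give a tie in $h$. So the next partition of $h$ splits only $A$. □

Write $Q_1\wedge Q_2$ for the coarsest common refinement of two partitions.

**Lemma 8:** Let $p$ be feasible, and let $A$ be a block of $P$.

1. If $\mathcal K=\mathcal K_1$, then $N(p)$ is closed under $\wedge$.
2. If $\mathcal K=\mathcal K_2$, the members of $N(p)$ that split no block other than $A$ are closed under $\wedge$.
3. If $\mathcal K=\mathcal K_3$, let $F$ consist of $\emptyset$, $A$, and the sets $C$ such that splitting $A$ alone into $C$ and $A\setminus C$ gives a member of $N(p)$. Then $F$ is closed under symmetric difference.

**Proof:** Fix a grid blend $c$ extending the blend on $x,y,z$ from Lemma 6(b). Take $m\ge\max(3,|X|)$. Let $\Lambda$ contain 1, 2, and at least $|X|$ values on each side of 2. Put $\rho=c(yz)$, which is positive by G1.

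Let $Q_1,Q_2\in N(p)$ be different from $P$. They are the next partitions of some $r_1,r_2\in R\cap\mathcal K$ with top $p$. Rescale each $r_j$ into $\Lambda\cup\{0\}$ so that the edges cut by $Q_j$ have value 2. For any $\alpha,\beta$ preserving $r_1,r_2$, rule G2 gives $h\in R\cap\mathcal K$. This $h$ has top $p$, because having top $p$ is definable. An edge inside $P$ that is cut by neither partition has $h$-value below $\rho$.

*Case 1.* By G3, all edges of type $(2,2)$ have value $\rho$, and all edges of type $(2,1)$ or $(1,2)$ have value at least $\rho$. An edge of either of the latter types has a third point joined to both its ends by edges of type $(2,2)$. So its value is exactly $\rho$. By nudging, every edge whose type has maximum 2 has value $\rho$. Hence the next partition of $h$ is $Q_1\wedge Q_2$.

In the remaining cases, $Q_1$ and $Q_2$ split only $A$. All other blocks then have $h$-diameter below $\rho$. Let $U,V\subseteq T$ be the closed balls of radius 2 about the two coordinates of $x$, with parts $U_0,\dots,U_{m-1}$ and $V_0,\dots,V_{m-1}$. Number the parts so that

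$$y\in U_0\times V_0,\qquad z\in U_1\times V_1,\qquad x\in U_0\times V_1.$$

Call $U_j\times V_k$ the *cell* in row $j$ and column $k$. Each cell has $c$-diameter below $\rho$. By Lemma 3, we may choose $\alpha$ to send the blocks of $Q_1$ within $A$ into any distinct $U_j$. Likewise, $\beta$ may send those of $Q_2$ into any distinct $V_k$.

*Case 2.* By G3, all edges of type $(2,2)$ in $U\times V$ have value $\rho$. Using a third point as in case 1, we see that $U\times V$ has $c$-diameter $\rho$. Call two cells *close* if their points are at $c$-distance below $\rho$. This is an equivalence relation, and cells that differ in both row and column are not close.

Fix $u,u'\in U_j$ at distance 1. By G3, the edges from $(u,v)$ to $(u',v')$, for $v,v'\in V$ at distance 2, all have the same value. So row $j$ is either *collapsed*, meaning that all its cells are close, or *separated*, meaning that no two are. The same holds for columns.

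The edge $xy$ shows that some row is separated, and $xz$ shows that some column is. A collapsed row and a collapsed column cannot both exist, since their common cell would make two cells close that differ in both row and column. After transposing $c$ if necessary, we may assume that every column is separated.

If $Q_1\ne Q_1\wedge Q_2$, choose a block of $Q_1$ that $Q_2$ divides, and send it to a separated row. The next partition $Q'$ of $h$ strictly refines $Q_1$, and is refined by $Q_1\wedge Q_2$. Replace $Q_1$ by $Q'$ and repeat. After finitely many steps we reach $Q_1\wedge Q_2$.

*Case 3.* Since $c$ has no fan, $c(xy)=c(xz)>\rho$. The union of the four cells with $j,k\in\{0,1\}$ therefore has diameter greater than $\rho$, and has exactly two parts. Each cell lies within one part, and the cells of $y$ and $z$ lie in the same part. Let $g(j,k)$ be 0 for the cells in that part and 1 for the others. Then $g$ is non-constant and $g(0,0)=g(1,1)=0$. As an operation on sets, $g(C_1,C_2)$ is thus one of

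$$C_1\,\triangle\,C_2,\qquad C_1\setminus C_2,\qquad C_2\setminus C_1.$$

Let $C_1,C_2\in F$ be non-empty proper subsets of $A$. Send $C_1$ into $U_1$ and $A\setminus C_1$ into $U_0$. Send $C_2$ into $V_1$ and $A\setminus C_2$ into $V_0$. Either $g(C_1,C_2)$ is $\emptyset$ or $A$, or the next partition of $h$ splits $A$ into this set and its complement. Hence $g(C_1,C_2)\in F$.

Since $F$ is closed under complement in $A$, this conclusion also holds when an argument is $\emptyset$ or $A$. Each of the three possible operations, together with complement, generates symmetric difference. □

#### Extracting the clauses

Let $i$ be the index with $\mathcal K=\mathcal K_i$.

**Lemma 9:** Let $R_0\in\Gamma$, and let $t\in\mathcal K_i$ be an ultrametric on its variables with $t\notin R_0$. Then some clause of kind $i$ holds throughout $R_0$ and fails at $t$.

**Proof:** Let $Z$ be the set of edges on which $t$ vanishes, and let $R=\{s\in R_0:s(Z)=0\}$. This relation is definable. If it is empty, the separation clause $(Z)$ suffices.

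Otherwise the zero ultrametric is feasible for $R$, by Lemma 4(a). On the other hand, $t$ is not feasible: a member of $R$ with top $t$ vanishes on $Z$, and so would be similar to $t$.

Pass from the zero ultrametric to $t$ by restoring the values of $t$ in decreasing order. At some step a feasible top $p$ is followed by an infeasible one. Let $P$ be the partition of $p$, and let $Q$ be the next partition of $t$. Then $Q\notin N(p)$. If $i\ge2$, then $Q$ splits a single block $A$, and if $i=3$, it splits $A$ into two pieces. Let $L$ be the set of all edges inside $P$.

*Suppose $i=1$ or $i=2$.* Let $N'$ be the family in the corresponding part of Lemma 8. It contains $P$ and is closed under $\wedge$. So among its members that $Q$ refines, there is a finest one, $Q^*$. Since $Q^*\ne Q$, some edge $e$ is inside $Q^*$ but is cut by $Q$.

Let $W$ be the set of edges inside $Q$; if $i=2$, keep only those within $A$. Consider the Horn clause $(Z,L,W,e)$. When $i=2$ it is local, because $e$ lies within $A$ and $L$ contains every edge within $A$. It fails at $t$, since $t(Z)=0$ and $t(e)=t(L)>t(W)$.

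Suppose it fails at some $s\in R_0$. Then $s\in R$ and, since $e\in L$, we have $s(e)=s(L)>s(W)\ge0$. Lemma 7 gives a partition $Q_s\in N'$ that cuts $e$ and cuts no edge of $W$. So $Q$ refines $Q_s$, and therefore $Q^*$ refines $Q_s$. This is impossible, since $e$ is inside $Q^*$.

*Suppose $i=3$.* Let $Q$ split $A$ into $C$ and $A\setminus C$. The family $F$ of Lemma 8 is a subspace of $\mathrm{GF}(2)^A$ that contains $A$ but not $C$. By linear algebra, some $S\subseteq A$ meets every member of $F$ in an even number of points, and meets $C$ in an odd number. In particular, $S$ is non-empty and $|S|$ is even.

The parity clause $(Z,L,S)$ fails at $t$. Indeed, under $t$ the set $S$ has diameter $t(L)$ and has two odd parts.

Suppose the clause fails at some $s\in R_0$. Then $s\in R$, the $s$-diameter of $S$ is at least $s(L)$, and $S$ has an odd $s$-part. Since $|S|$ is even, this diameter is positive. So $S$ and $A$ both have $s$-diameter $s(L)>0$, and the odd part is $S\cap C'$ for some $s$-part $C'$ of $A$. By Lemma 7, $C'\in F$. This contradicts the choice of $S$. □

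For each $R_0\in\Gamma$, collect one clause from Lemma 9 for each similarity class in $\mathcal K_i$ outside $R_0$. These clauses satisfy Definition 6. Hence $\Gamma\subseteq\mathcal C_i$, and Theorem 2 is proved. □

### Proof of Theorem 3

It suffices to convert solutions in each direction so that every true atom remains true.

Given a Euclidean solution, let $d(x,y)$ be the minimum, over all paths from $x$ to $y$ through the variables, of the length of the longest step. This is an ultrametric. A simple path has at most $n-1$ steps, so

$$\mathrm{dist}(e)/(n-1)\le d(e)\le\mathrm{dist}(e).$$

Thus equalities and disequalities are preserved. Also, since $B\ge n-1$, the inequality $\mathrm{dist}(e)<\mathrm{dist}(f)/B$ implies $d(e)<d(f)$.

Conversely, rescale an ultrametric solution and map it into $T(\{1,\dots,n\},n)$ by Lemma 3. Choose $M>2nB$, and send each element $w$ to the point $\sum_j w_jM^j$ on a line. Two elements at distance $j\ge1$ go to points whose distance lies between $M^j/2$ and $nM^j$. Since $nM^j<M^{j+1}/(2B)$, every true atom remains true.

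For sharpness, take the constraints much_closer$(x_j,x_{j+1},x_1,x_n)$ for $1\le j<n$. No ultrametric satisfies them. If $B<n-1$, equally spaced points on a line do. □
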